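# The Planner's problem under moral hazard: a direct proof by stopping the regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Mastrolia's paper on moral hazard in welfare economics (arXiv:1706.01254, Theorem 4.1). The theorem says that the value of a Planner who gives positive weights to the Agents is determined by the unique solution of a quadratic BSDE, and that admissible efforts maximizing the Hamiltonian are Pareto optimal. The drift has linear growth and is Lipschitz in the effort, the costs grow at least quadratically, and the data and the value component of the solution have all exponential moments. The volatility and its inverse are bounded. The bound on the inverse is not written in the original, and we show that the statement fails if it is omitted. Our proof uses only textbook martingale theory. It needs no theorem on BSDEs, no approximating equations, no compactness argument and no measurable selection. In the linear-quadratic example, starting from Mastrolia's reduction to a static problem, we also find all the weights for which the Principal benefits from the Planner.

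## 1 Introduction

Since 1983, the European Common Fisheries Policy has fixed yearly limits on the catches of the main fish stocks. The effort of each fleet changes the harvest of the others, so fleets left to compete may all do worse than under a common plan. The same tension appears in a firm where a Principal hires several Agents whose efforts interact and cannot be observed by her. If a Planner chooses these efforts on behalf of the Agents, two questions arise.

a. For given salaries, what is the best weighted welfare of the Agents, and which efforts achieve it?

b. For which weights does the Principal also gain?

Continuous-time moral hazard goes back to Holmström and Milgrom [14], and Sannikov [20] showed the central role of the Agent's continuation value. Elie and Possamaï [12] studied competing Agents, and Mastrolia [18] introduced the Planner. His Theorem 4.1 answers question a. through a backward stochastic differential equation (BSDE), and his treatment of the Principal's problem rests on it.

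The proof in [18] invokes the existence, uniqueness and comparison theorems of Briand and Hu [4, 5]. Their existence theorem truncates the data twice, localizes, and passes to the limit with Kobylanski's monotone stability theorem [16]. The truncated equations are themselves solved by approximation from the Lipschitz theory. Briand and Elie [3] simplified the bounded case with Malliavin calculus, and Barrieu and El Karoui [1] replaced Kobylanski's theorem by a stability result for semimartingales. Both still construct the solution as a limit. The arguments of [5, 16] remain in use in recent work on control, see for instance [15, 17].

Another approach, due to Davis and Varaiya [7] and El Karoui [11], starts from the value process. Its Doob–Meyer decomposition gives the BSDE up to a nondecreasing process $K$, and the difficulty is to show that $K=0$. When the drift has a bound independent of the control, nearly optimal controls suffice for this. The idea is found in Davis [6], and again in the minimality condition of Soner, Touzi and Zhang [21]. For unbounded controls, the closest work to ours is that of Delbaen, Hu and Bao [8, Section 2]. For a bounded terminal value and a deterministic convex cost, they obtain $K=0$ by constructing an optimal measure through weak compactness and then proving that it is equivalent to the reference measure. Faidi, Matoussi and Mnif [13] treat unbounded data, but quote the well-posedness of the quadratic BSDE.

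We follow this second approach and remove the need for an optimizer. The *regret* of an effort is the increasing process that measures its loss against the value. It dominates $K$, and up to a fixed random variable it also dominates the quadratic variation of the Girsanov exponent. So the change of measure cannot degenerate while the regret is small. One stopping time and the Cauchy–Schwarz inequality then give $K=0$. We have not found this argument in the literature.

The other ingredients are known, and we reprove them in the short form needed here. The supermartingale decomposition follows [7, 11, 8]. The exponential bound and the convexity argument for uniqueness are those of [4, 5]. The treatment of a linearly growing drift goes back to Beneš [2].

Since the solution is the value process by construction, no separate verification is required. This also settles two points that the citation of [5] leaves open. A drift growing linearly in the output need not satisfy the integrability hypothesis of [5], and the maximizer of the Hamiltonian need not be admissible.

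Section 2 presents the Economy and Section 3 lists the classical facts that we use. Section 4 states the theorem, and Section 5 turns to question b. in the linear-quadratic model. Appendix A compares our assumptions with those of [18]. Appendix B contains the proofs for Section 4.

## 2 The Economy

Let $W$ be an $N$-dimensional Brownian motion on $[0,T]$ under $\mathbb P$, with augmented filtration $(\mathcal F_t)$. The output is the strong solution of
$$X_t=\int_0^t\Sigma_s\,dW_s,\qquad \Sigma_s:=\Sigma(s,X_s).$$

For a process $U$ we write $|U|_*:=\sup_{t\le T}|U_t|$. We use three spaces:

- $L^{\exp}$ is the space of random variables $\eta$ with $\mathbb E[e^{p|\eta|}]<\infty$ for all $p\geq1$;
- $\mathcal E$ is the space of adapted càdlàg processes $Y$ with $|Y|_*\in L^{\exp}$;
- $\mathcal H^p$ is the space of predictable processes $Z$ with $\mathbb E[(\int_0^T|Z_t|^2dt)^{p/2}]<\infty$.

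The stochastic exponential of $M$ is $\operatorname{Exp}(M)$. The constant $C$ may change from line to line.

### 2.1 Efforts and their impact on the output

Let $A\subset\mathbb R$ be nonempty, and let $\mathbb A$ be the set of $N\times N$ matrices with entries in $A$. The column $a^{:,i}$ of $a\in\mathbb A$ is the action of Agent $i$. The matrix $a$ produces a drift $b(t,x,a)\in\mathbb R^N$ and costs Agent $i$ the amount $k^i(t,x,a^{:,i})$. At time $T$ he receives the utility $U_A^i(\xi^i)$ of his $\mathcal F_T$-measurable salary, and a further reward $\Gamma_i(X_T)$. All coefficients are measurable.

**Assumption 2.1.** There are $C,\kappa,r>0$ and $\mu\ge1$ such that:

1. $\Sigma$ and $\Sigma^{-1}$ are bounded.
2. $|b(t,x,a)|\le C(1+|x|+|a|)$, and $b$ is $C$-Lipschitz in $a$.
3. Each $k^i(t,x,\cdot)$ is $C^1$ on $\mathbb R^N$, with
$$0\le k^i(t,x,v)\le C(1+|x|+|v|^r),\qquad |\nabla_vk^i(t,x,v)|\ge\kappa|v|^\mu .$$
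4. $U_A^i(\xi^i)$ and $\Gamma_i(X_T)$ belong to $L^{\exp}$ for each $i$.

An *effort* is a progressively measurable $\mathbb A$-valued process. Write $b_t(a):=b(t,X_t,a)$, and for an effort $a$ set
$$D^a:=\operatorname{Exp}\Big(\int_0^\cdot\Sigma_s^{-1}b_s(a_s)\cdot dW_s\Big).$$
As in [18], $a$ is *admissible*, written $a\in\mathcal A$, if $\int_0^T|a_t|^rdt\in L^{\exp}$ and $D^a$ is a martingale. Under $\mathbb P^a:=D_T^a\cdot\mathbb P$ we then have
$$dX_t=b_t(a_t)\,dt+\Sigma_t\,dW_t^a,$$
where $W^a$ is a Brownian motion. We write $\mathbb E^a$ for the expectation under $\mathbb P^a$, and $\mathbb E^a_t$ for the conditional expectation given $\mathcal F_t$.

### 2.2 Utilities and Pareto optimality

The utility of Agent $i$ is
$$U_0^i(a):=\mathbb E^a\Big[U_A^i(\xi^i)+\Gamma_i(X_T)-\int_0^Tk^i(t,X_t,a_t^{:,i})\,dt\Big].$$

**Definition 2.1.** An effort $a$ *dominates* $a^\star$ if $U_0^i(a)\ge U_0^i(a^\star)$ for every $i$, with at least one strict inequality. An admissible effort is *Pareto optimal* if no admissible effort dominates it.

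## 3 Some reminders on martingales

We use Itô's formula, the theorems of Girsanov and Novikov, the inequalities of Doob and Burkholder–Davis–Gundy, and the Gaussian tail bound for the supremum of a continuous martingale with bounded bracket. We also use four standard facts, for which see [10, 11, 19].

**(F1) Representation.** Every $\mathbb P^a$-local martingale is a constant plus a stochastic integral against $W^a$.

**(F2) Essential supremum.** An upward directed family of random variables contains a sequence that increases to its essential supremum.

**(F3) Regularization.** The right limits $S_{t+}$ of a supermartingale along the rationals, with $S_{T+}:=S_T$, form an adapted càdlàg process, and $S_{t+}\le S_t$ a.s.

**(F4) Doob–Meyer.** A càdlàg supermartingale with $|S|_*$ integrable can be written $S=S_0+M-G$. Here $M$ is a martingale, $G$ is predictable and nondecreasing, and $M_0=G_0=0$. This is the only decomposition of $S-S_0$ into a local martingale and a predictable process of finite variation, both starting at $0$.

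## 4 The multi-objective problem of the Planner

### 4.1 Scalarization and the main theorem

Fix weights $\lambda_i>0$ with sum $1$, and set
$$\zeta:=\sum_i\lambda_i\big(U_A^i(\xi^i)+\Gamma_i(X_T)\big),\qquad k_t(a):=\sum_i\lambda_ik^i(t,X_t,a^{:,i}),$$
$$J_t(a):=\mathbb E_t^a\Big[\zeta-\int_t^Tk_s(a_s)\,ds\Big].$$
Thus $J_0(a)=\sum_i\lambda_iU_0^i(a)$, and the Planner's value is $u_0^\lambda(\xi):=\sup_{a\in\mathcal A}J_0(a)$. Define
$$h_t(a,z):=b_t(a)\cdot z-k_t(a),\qquad f_t(z):=\sup_{a\in\mathbb A}h_t(a,z).$$
By continuity in $a$, the supremum may be taken over a fixed countable dense set $\mathbb A_0\subset\mathbb A$. Hence $f$ is measurable, and it is convex in $z$. It equals the generator $f^\star$ of [18] whenever the supremum is attained, which we do not require. The Planner's BSDE is
$$Y_t=\zeta+\int_t^Tf_s(Z_s)\,ds-\int_t^TZ_s\cdot dX_s.\tag{4.1}$$

Fix a reference matrix $o\in\mathbb A$, also regarded as a constant effort, and put
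$$\theta_t(a):=\Sigma_t^{-1}\big(b_t(a)-b_t(o)\big).$$
The three lemmas below hold under Assumption 2.1. They are proved in Appendix B, together with the theorem.

**Lemma 4.1.** We have $r\ge2$, and there is $\gamma>0$ such that $|\theta_t(a)|^2\le\gamma(1+k_t(a))$ for all $a\in\mathbb A$. Consequently
$$h_t(a,z)+\frac{|\theta_t(a)|^2}{2\gamma}\ \le\ q_t(z):=1+b_t(o)\cdot z+\frac\gamma2|\Sigma_t^\top z|^2.\tag{4.2}$$
In particular, $h_t(o,z)\le f_t(z)\le q_t(z)$.

**Lemma 4.2.** Every effort $a$ with $\int_0^T|a_t|^rdt\in L^{\exp}$ is admissible. For such an effort, a random variable has all its moments finite under $\mathbb P^a$ if and only if it does under $\mathbb P$. Hence $L^{\exp}$, $\mathcal E$ and $\bigcap_p\mathcal H^p$ are unchanged when $\mathbb P$ is replaced by $\mathbb P^a$.

**Lemma 4.3.** Let $U\in\mathcal E$ satisfy $U_T=\zeta$ and $dU_t=-g_t\,dt+V_t\cdot dX_t$, with $g_t\le f_t(V_t)$. Then
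$$U_t\le\overline Y_t:=T+\gamma^{-1}\log\mathbb E_t^o[e^{\gamma\zeta}].$$

**Theorem 4.1** (Mastrolia [18, Theorem 4.1]). *Let Assumption 2.1 hold and let the weights $\lambda_i$ be positive. Then (4.1) has a unique solution $(Y,Z)$ in $\mathcal E\times\bigcap_{p\ge1}\mathcal H^p$, and*
$$Y_0=u_0^\lambda(\xi).$$
*Every $a^\star\in\mathcal A$ such that*
$$h_t(a_t^\star,Z_t)=f_t(Z_t)\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{4.3}$$
*is Pareto optimal.*

**Remark 4.1.** The proof also gives $Y_t=\operatorname{ess\,sup}_{a\in\mathcal A}J_t(a)$ and, for each $a\in\mathcal A$,
$$u_0^\lambda(\xi)-J_0(a)=\mathbb E^a\int_0^T\big(f_t(Z_t)-h_t(a_t,Z_t)\big)dt.$$
So an admissible effort solves the weighted problem if and only if it satisfies (4.3).

### 4.2 Maximizers that are not admissible

In [18] the set of maximizers is by definition a subset of $\mathcal A$. It can be empty even for bounded salaries (Example A.2). The following complement, which is not used for Theorem 4.1, shows that the welfare conclusion still holds in that case.

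**Proposition 4.1.** Under the hypotheses of Theorem 4.1, let $a^\star$ be any effort satisfying (4.3). Then $D^{a^\star}$ is a martingale, the utilities $U_0^i(a^\star)$ are finite, and $\sum_i\lambda_iU_0^i(a^\star)=u_0^\lambda(\xi)$. In particular, no admissible effort dominates $a^\star$.

## 5 Application to the linear-quadratic model with two Agents

In [18, Section 5] there are two risk-neutral Agents with cost coefficients $k^{ij}>0$, and the Principal has risk aversion $R_P>0$. Her value is reduced there to $-\exp(-R_PT\max_z g(z))$, where $z$ ranges over the real $2\times2$ matrices and
$$g(z)=\sum_{i,j}\frac{2e^{ij}-(e^{ij})^2}{2k^{ij}}-\frac{R_P}2\sum_i(z^{i1}+z^{i2}-1)^2 .$$
Without a Planner, $e^{ij}=z^{ij}$. With a Planner of weights $(\lambda_1,\lambda_2)=(\lambda,1-\lambda)$, one has $e^{ij}=(\lambda_1z^{i1}+\lambda_2z^{i2})/\lambda_j$. We take this reduction as given and compare the two maxima, denoted by $g_{NA}$ and $g_\lambda$.

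**Proposition 5.1.** Let $\bar g:=\sum_{i,j}1/(2k^{ij})$. For $\lambda\in(0,1)$,
$$g_{NA}=\bar g-\frac12\sum_{i=1}^2\frac1{k^{i1}+k^{i2}+1/R_P},\qquad g_\lambda=\bar g-\frac12\sum_{i=1}^2\frac{(1-2\lambda)^2}{\lambda^2k^{i1}+(1-\lambda)^2k^{i2}} .$$
The set $\{\lambda: g_\lambda\ge g_{NA}\}$ is an interval $[\lambda_-,\lambda_+]$ with $0<\lambda_-<\frac12<\lambda_+<1$. The limits of $g_\lambda$ at $0$ and $1$ are strictly below $g_{NA}$.

*Proof.* Completing the squares gives
$$2(\bar g-g(z))=\sum_i\Big[\frac{(e^{i1}-1)^2}{k^{i1}}+\frac{(e^{i2}-1)^2}{k^{i2}}+R_P(z^{i1}+z^{i2}-1)^2\Big].$$
Fix $i$, and call $x_1,x_2,x_3$ the three quantities being squared. By Cauchy–Schwarz, the minimum of $\sum_j x_j^2/c_j$ subject to $\sum_j\beta_jx_j=d$ is $d^2/\sum_j\beta_j^2c_j$.

Without a Planner, the only constraint is $x_3-x_1-x_2=1$. This gives $g_{NA}$. With a Planner and $\lambda\ne\frac12$, the only constraint is $\lambda_1x_1-\lambda_2x_2=\lambda_2-\lambda_1$. This gives $g_\lambda$. For $\lambda=\frac12$, the choice $z^{i1}+z^{i2}=1$ makes all three quantities vanish.

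The ratios $\lambda/|1-2\lambda|$ and $(1-\lambda)/|1-2\lambda|$ decrease strictly as $\lambda$ moves away from $\frac12$ on either side. Hence so does the continuous function $g_\lambda$, starting from $g_{1/2}=\bar g>g_{NA}$. Its limits at $0$ and $1$ are $\bar g-\frac12\sum_i1/k^{i2}$ and $\bar g-\frac12\sum_i1/k^{i1}$, and both are below $g_{NA}$. ∎

This recovers [18, Proposition 5.2], which shows that the set of favourable weights is nonempty and excludes the two endpoints.

## 6 Conclusion

Under Assumption 2.1, the Planner's BSDE can be read off from his value process. The only nonroutine step is the vanishing of $K$, and it follows from inequality (4.2) by stopping. The same inequality bounds the value and, with the convexity of $f$, gives uniqueness. The argument relies on there being a single objective, so it does not address the systems of BSDEs that describe Nash equilibria.

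## Appendix A. Comparison with the original assumptions

Items 2 and 3 of Assumption 2.1 are contained in Assumption A.1 of [18], with $r=l+m$ and $\mu=\underline m$. Indeed, that assumption requires $l\ge1$ and $(\underline m+2-l)/(\underline m+1-l)\le2$. The denominator is understood to be positive, since its reciprocal is the growth exponent of the optimal effort. Hence $\underline m\ge l\ge1$. We do not use the convexity or monotonicity of the costs, nor the restriction $l+m\le2(\underline m+1-l)$. The reservation utilities play no role.

Item 4 combines the integrability of admissible contracts with Assumption (G) of [18]. The latter is printed without an absolute value, so it controls only the positive parts $\Gamma_i(X_T)^+$. Nothing is lost by adding the absolute value. The conclusion $Y\in\mathcal E$ forces $\zeta=Y_T\in L^{\exp}$, and with positive weights this forces the negative parts into $L^{\exp}$ as well.

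In item 1, the original asks only that $\Sigma$ be bounded and invertible. The first example shows that some control of the inverse has to be understood. In both examples $b^i=a^{i,i}$, $k^i(v)=|v|^2/2$, $U_A^i(x)=x$ and $\Gamma_i=0$.

**Example A.1.** Take $A=[0,1]$, $\xi^i=W_T^i$, $\Sigma_0=\mathrm{Id}$ and $\Sigma_t=t\,\mathrm{Id}$ for $t>0$. The effort $\mathbf 1_{\{t\ge\varepsilon\}}\mathrm{Id}$ is admissible and gives each Agent the utility $\log(T/\varepsilon)-(T-\varepsilon)/2$. Thus $u_0^\lambda(\xi)=+\infty$, which cannot equal $Y_0$.

**Example A.2.** Take $A=\mathbb R$, $r=2$ and $\Sigma=\mathrm{Id}$. Let
$$y_t^i:=\int_0^t\alpha_s^i\,dW_s^i-\frac12\int_0^t|\alpha_s^i|^2ds,$$
where $\alpha_t^i=(T-t)^{-1/2}$ until $y^i$ leaves $(-1,1)$, and $\alpha_t^i=0$ afterwards. By a time change, $\int_0^T|\alpha_t^i|^2dt$ is the exit time from $(-1,1)$ of a Brownian motion with drift $-\frac12$. It has all moments, but not all exponential moments.

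For the bounded salaries $\xi^i=y_T^i$, the solution of (4.1) is $Y=\sum_i\lambda_iy^i$ and $Z=(\lambda_i\alpha^i)_i$. The only effort satisfying (4.3) is $\operatorname{diag}(\alpha^1,\dots,\alpha^N)$, and it is not admissible.

## Appendix B. Proofs of the results of Section 4

### Proof of Lemma 4.1

Fix $i$, $t$, $x$ and $v\ne0$. Put $\rho=|v|/2$ and take $c>k^i(v)$. Since $k^i\ge0$, the function $w\mapsto k^i(w)+c|w-v|^2/\rho^2$ attains its minimum at some $w$ with $|w-v|\le\rho$. There $|w|\ge\rho$, and the first-order condition gives
$$\kappa\rho^\mu\le|\nabla k^i(w)|\le2c/\rho .$$
Letting $c\downarrow k^i(v)$ yields $k^i(v)\ge\frac\kappa2(|v|/2)^{\mu+1}$.

It follows that $r\ge\mu+1\ge2$ and, the weights being positive, that $|a|^2\le C(1+k_t(a))$. Since $|\theta_t(a)|\le C|a-o|$, the constant $\gamma$ exists. Finally,
$$h_t(a,z)-b_t(o)\cdot z=\theta_t(a)\cdot\Sigma_t^\top z-k_t(a)\le\frac{|\theta_t(a)|^2}{2\gamma}+\frac\gamma2|\Sigma_t^\top z|^2+1-\frac{|\theta_t(a)|^2}{\gamma},$$
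which is (4.2). ∎

### Proof of Lemma 4.2

By Hölder's inequality, a change of measure with density $D$ preserves the class of variables with all moments finite, provided that $D^{1+\varepsilon}$ and $D^{-\varepsilon}$ are integrable for some $\varepsilon>0$. For a continuous local martingale $M$ starting at $0$ and $p\in\mathbb R$, Cauchy–Schwarz and $\mathbb E[\operatorname{Exp}(2pM)_T]\le1$ give
$$\mathbb E\big[\operatorname{Exp}(M)_T^p\big]^2\le\mathbb E\big[e^{(2p^2-p)\langle M\rangle_T}\big].\tag{B.1}$$

Consider first $a=o$. For $n\ge0$, let $\sigma_n:=\inf\{t:|X_t|\ge n\}\wedge T$ and $\mathbb Q_n:=D^o_{\sigma_n}\cdot\mathbb P$, so that $\mathbb Q_0=\mathbb P$. Under $\mathbb Q_n$, the drift of $X$ is bounded by $C(1+|X|)$ and its martingale part has bounded bracket, uniformly in $n$. Gronwall's lemma and the Gaussian tail bound give $\delta>0$ with
$$\sup_n\mathbb E^{\mathbb Q_n}\big[e^{\delta|X|_*^2}\big]<\infty.\tag{B.2}$$

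Both $D^o$ under $\mathbb P$ and $1/D^o_{\cdot\wedge\sigma_n}$ under $\mathbb Q_n$ are stochastic exponentials of local martingales with bracket at most $C(1+|X|_*^2)$. So (B.1) with $p=-\varepsilon$ and $\varepsilon$ small gives
$$\mathbb E[(D_T^o)^{-\varepsilon}]<\infty,\qquad \sup_n\mathbb E[(D^o_{\sigma_n})^{1+\varepsilon}]=\sup_n\mathbb E^{\mathbb Q_n}[(D^o_{\sigma_n})^{\varepsilon}]<\infty .$$
Hence $D^o$ is a martingale with $D_T^o\in L^{1+\varepsilon}$, and the lemma holds for $o$.

For a general $a$ we have $D^a=D^oL^a$, where
$$L^a:=\operatorname{Exp}\Big(\int_0^\cdot\theta_s(a_s)\cdot dW_s^o\Big).$$
Since $r\ge2$, the bracket of this integral is at most $C(1+\int_0^T|a_t|^rdt)$. It has all exponential moments under $\mathbb P$, hence under $\mathbb P^o$. By Novikov's criterion, $L^a$ is a $\mathbb P^o$-martingale, so $D^a$ is a $\mathbb P$-martingale. Applying (B.1) under $\mathbb P^o$ with $p=2$ and $p=-1$ completes the proof. ∎

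### Proof of Lemma 4.3

Under $\mathbb P^o$, the drift of $e^{\gamma(U_t+t)}$ is $\gamma e^{\gamma(U_t+t)}(q_t(V_t)-g_t)\ge0$. The supremum of this process is integrable by Lemma 4.2, so it is a submartingale. Therefore $e^{\gamma(U_t+t)}\le\mathbb E_t^o[e^{\gamma(\zeta+T)}]$. ∎

### Proof of Theorem 4.1

**Step 1. The value process.** Let $a\in\mathcal A$. The growth bound on the costs and (B.2) give $\int_0^Tk_t(a_t)dt\in L^{\exp}$. By the inequalities of Jensen and Doob, together with Lemma 4.2, both $J(a)$ and $\overline Y$ belong to $\mathcal E$. By (F1), $J(a)$ is continuous and, for some $V$,
$$dJ_t(a)=-h_t(a_t,V_t)\,dt+V_t\cdot dX_t .$$
So Lemma 4.3 applies to $J(a)$, and
$$J_t(o)\le Y_t:=\operatorname*{ess\,sup}_{a\in\mathcal A}J_t(a)\le\overline Y_t.\tag{B.3}$$
By definition, $Y_0=u_0^\lambda(\xi)$ and $Y_T=\zeta$.

By Lemma 4.2, pasting two admissible efforts gives an admissible effort. By Bayes' formula, $J_t(a)$ depends only on $a$ after time $t$. The effort that follows $a$ after $t$ on $\{J_t(a)\ge J_t(a')\}$, and $a'$ otherwise, has value $J_t(a)\vee J_t(a')$. Thus (F2) provides $a^n\in\mathcal A$ with $J_t(a^n)\uparrow Y_t$.

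For $s\le t$, using $a$ until $t$ and $a^n$ afterwards gives
$$Y_s\ge\mathbb E_s^a\Big[J_t(a^n)-\int_s^tk_u(a_u)\,du\Big].$$
By monotone convergence,
$$S^a:=Y-\int_0^\cdot k_s(a_s)\,ds$$
is a $\mathbb P^a$-supermartingale.

Applied to $S^o$, (F3) gives $Y_{t+}\le Y_t$. The continuity of each $J(a)$ gives $Y_{t+}\ge J_t(a)$, hence $Y_{t+}\ge Y_t$. We may therefore take $Y$ càdlàg, and then $Y\in\mathcal E$ by (B.3).

**Step 2. The regret.** Apply (F4) and (F1) to $S^o$ under $\mathbb P^o$. We obtain a predictable $Z$ with $\int_0^T|Z_t|^2dt<\infty$ a.s., and a predictable process $K$ of finite variation with $K_0=0$, such that
$$Y_t=Y_0-\int_0^tf_s(Z_s)\,ds+\int_0^tZ_s\cdot dX_s-K_t.\tag{B.4}$$
The first integral is finite because $h(o,Z)\le f(Z)\le q(Z)$. For any $a\in\mathcal A$, equation (B.4) reads
$$S^a=Y_0+\int_0^\cdot Z_s\cdot\Sigma_s\,dW_s^a-G^a,\qquad G^a:=K+\int_0^\cdot\big(f_s(Z_s)-h_s(a_s,Z_s)\big)ds .$$
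By the uniqueness in (F4), this is the Doob–Meyer decomposition of $S^a$ under $\mathbb P^a$. Hence the *regret* $G^a$ is nondecreasing, and
$$\mathbb E^a[G_T^a]=Y_0-J_0(a).\tag{B.5}$$

Split the measure $dK$ pathwise into $\dot K_t\,dt$ and a singular part. The singular part is that of $dG^o$, so it is nonnegative. The countably many constant efforts $a\in\mathbb A_0$ give $\dot K_t\ge h_t(a,Z_t)-f_t(Z_t)$ a.e., and taking the supremum gives $\dot K\ge0$. So $K$ is nondecreasing, and $0\le K\le G^a$.

Integrating (4.2) now yields
$$\int_0^t|\theta_s(a_s)|^2ds\le2\gamma\,(G_t^a+R),\qquad R:=\int_0^T\big(q_s(Z_s)-f_s(Z_s)\big)ds.\tag{B.6}$$
The random variable $R$ is a.s. finite and does not depend on $a$.

**Step 3. $K$ vanishes.** Fix $n\ge1$ and put $\eta:=(K_T\wedge1)\mathbf 1_{\{R\le n\}}$. For $a\in\mathcal A$, let
$$\tau:=\inf\Big\{t:\int_0^t|\theta_s(a_s)|^2ds\ge2\gamma(n+1)\Big\}\wedge T.$$
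If $\tau=T$, then $G_\tau^a\ge K_T$. If $\tau<T$ and $R\le n$, then $G_\tau^a\ge1$ by (B.6). So $\eta\le G_\tau^a$ in every case. Moreover,
$$\frac1{L_\tau^a}=\operatorname{Exp}\Big(-\int_0^\cdot\theta_s(a_s)\cdot dW_s^o\Big)_\tau\,\exp\Big(\int_0^\tau|\theta_s(a_s)|^2ds\Big)$$
has $\mathbb P^o$-expectation at most $e^{2\gamma(n+1)}$. By Cauchy–Schwarz and (B.5),
$$\mathbb E^o[\sqrt\eta\,]^2\le\mathbb E^o[1/L_\tau^a]\;\mathbb E^o[L_\tau^aG_\tau^a]\le e^{2\gamma(n+1)}\big(Y_0-J_0(a)\big).$$
The left side does not depend on $a$, and the infimum of the right side over $\mathcal A$ is $0$. Hence $\eta=0$ for every $n$, so $K_T=0$ and $K\equiv0$. By (B.4), $Y$ is continuous and $(Y,Z)$ solves (4.1).

**Step 4. Moments of $Z$.** Work under $\mathbb P^o$ and write $S:=S^o=Y_0+M-G^o$, where $M=\int_0^\cdot Z_s\cdot\Sigma_s\,dW^o_s$. Let $\sigma$ be a stopping time with $\langle M\rangle_\sigma$ bounded. Itô's formula for $S^2$ and the bound $G_\sigma^o\le2|S|_*+|M_\sigma|$ give
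$$\langle M\rangle_\sigma\le5|S|_*^2+2|S|_*|M_\sigma|+2\Big|\int_0^\sigma S_t\,dM_t\Big|.$$
For $p\ge1$, let $x$ and $y$ be the $L^{2p}$ norms of $\langle M\rangle_\sigma^{1/2}$ and $|S|_*$. Both are finite. Taking $L^p$ norms and using the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, we get $x^2\le5y^2+C_pxy$. So $x\le C_p'y$, uniformly in $\sigma$.

Letting $\sigma\uparrow T$ shows that $\langle M\rangle_T$ has all moments. Since $\Sigma^{-1}$ is bounded, Lemma 4.2 gives $Z\in\bigcap_p\mathcal H^p$.

**Step 5. Uniqueness.** Let $(Y^1,Z^1)$ and $(Y^2,Z^2)$ solve (4.1), with $Y^1,Y^2\in\mathcal E$. For $n\ge1$, put
$$U:=Y^2+n(Y^1-Y^2),\qquad V:=Z^2+n(Z^1-Z^2).$$
Then $U\in\mathcal E$, $U_T=\zeta$ and $dU=-g\,dt+V\cdot dX$, where $g=nf(Z^1)-(n-1)f(Z^2)$. Since $Z^1=\frac1nV+\frac{n-1}nZ^2$, convexity gives $g\le f(V)$. By Lemma 4.3,
$$n(Y^1-Y^2)\le\overline Y-Y^2\qquad\text{for all }n,$$
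so $Y^1\le Y^2$. By symmetry $Y^1=Y^2$, and comparing martingale parts gives $Z^1=Z^2$.

**Step 6. Pareto optimality.** If $a^\star\in\mathcal A$ satisfies (4.3), then $G^{a^\star}=0$, and (B.5) gives $J_0(a^\star)=Y_0$. Since the weights are positive, an admissible effort $a$ dominating $a^\star$ would satisfy $J_0(a)>Y_0$. This contradicts the definition of $Y_0$. ∎

### Proof of Proposition 4.1

We use the entropy argument of Delbaen, Hu and Richou [9]. Write $\theta_t=\theta_t(a_t^\star)$. By (4.2) and (4.3), $\int_0^T|\theta_t|^2dt\le2\gamma R<\infty$, so $L:=L^{a^\star}$ is well defined. Let
$$\tau_n:=\inf\Big\{t:\int_0^t(|\theta_s|^2+|Z_s|^2)ds\ge n\Big\}\wedge T,\qquad \mathbb Q_n:=L_{\tau_n}\cdot\mathbb P^o .$$
Almost surely, $\tau_n=T$ for large $n$. By (4.1), (4.3) and Girsanov's theorem,
$$Y_0=\mathbb E^{\mathbb Q_n}\Big[Y_{\tau_n}-\int_0^{\tau_n}k_t(a_t^\star)\,dt\Big].\tag{B.7}$$

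The entropy $H_n:=\mathbb E^o[L_{\tau_n}\log L_{\tau_n}]=\frac12\mathbb E^{\mathbb Q_n}\int_0^{\tau_n}|\theta_t|^2dt$ is finite. Jensen's inequality gives $\mathbb E^{\mathbb Q_n}[\eta]\le H_n+\log\mathbb E^o[e^\eta]$ for every $\eta\ge0$. With Lemma 4.1 and (B.7), this yields
$$2H_n\le\gamma(T-Y_0)+\gamma\,\mathbb E^{\mathbb Q_n}[|Y|_*]\le\gamma(T-Y_0)+H_n+\log\mathbb E^o[e^{\gamma|Y|_*}].$$
So $(H_n)$ is bounded and $(L_{\tau_n})$ is uniformly integrable under $\mathbb P^o$. Hence $D^{a^\star}=D^oL$ is a martingale. By Fatou's lemma, $\mathbb P^{a^\star}$ has finite entropy relative to $\mathbb P^o$. The same Jensen inequality then shows that every element of $L^{\exp}$ is $\mathbb P^{a^\star}$-integrable.

Since $\mathbb Q_n=\mathbb P^{a^\star}$ on $\mathcal F_{\tau_n}$, dominated and monotone convergence in (B.7) give
$$Y_0=\mathbb E^{a^\star}\Big[\zeta-\int_0^Tk_t(a_t^\star)\,dt\Big].$$
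The costs are nonnegative and the weights positive, so each $U_0^i(a^\star)$ is finite. We conclude as in Step 6. ∎

## References

[1] P. Barrieu and N. El Karoui. Monotone stability of quadratic semimartingales with applications to unbounded general quadratic BSDEs. *Ann. Probab.* 41, 2013.

[2] V. E. Beneš. Existence of optimal stochastic control laws. *SIAM J. Control* 9, 1971.

[3] P. Briand and R. Elie. A simple constructive approach to quadratic BSDEs with or without delay. *Stochastic Process. Appl.* 123, 2013.

[4] P. Briand and Y. Hu. BSDE with quadratic growth and unbounded terminal value. *Probab. Theory Related Fields* 136:604–618, 2006.

[5] P. Briand and Y. Hu. Quadratic BSDEs with convex generators and unbounded terminal conditions. *Probab. Theory Related Fields* 141:543–567, 2008.

[6] M. H. A. Davis. On the existence of optimal policies in stochastic control. *SIAM J. Control* 11, 1973.

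[7] M. H. A. Davis and P. Varaiya. Dynamic programming conditions for partially observable stochastic systems. *SIAM J. Control* 11, 1973.

[8] F. Delbaen, Y. Hu and X. Bao. Backward SDEs with superquadratic growth. *Probab. Theory Related Fields* 150:145–192, 2011.

[9] F. Delbaen, Y. Hu and A. Richou. On the uniqueness of solutions to quadratic BSDEs with convex generators and unbounded terminal conditions. *Ann. Inst. Henri Poincaré Probab. Stat.* 47:559–574, 2011.

[10] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B.* North-Holland, 1982.

[11] N. El Karoui. Les aspects probabilistes du contrôle stochastique. In *École d'été de probabilités de Saint-Flour IX*, Lecture Notes in Math. 876. Springer, 1981.

[12] R. Elie and D. Possamaï. Contracting theory with competitive interacting agents. arXiv:1605.08099, 2016.

[13] W. Faidi, A. Matoussi and M. Mnif. Optimal stochastic control problem under model uncertainty with non-entropic penalty. arXiv:1302.0442, 2013.

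[14] B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55:303–328, 1987.

[15] Y. Hu, F. Li and J. Wen. A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition. arXiv:2609.21451, 2026.

[16] M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* 28:558–602, 2000.

[17] M. Lise and N. Touzi. Singular backward SDEs for optimal control with state constraints. arXiv:2609.31487, 2026.

[18] T. Mastrolia. Moral hazard in welfare economics: on the advantage of Planner's advices to manage employees' actions. arXiv:1706.01254, 2017.

[19] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, third edition. Springer, 1999.

[20] Y. Sannikov. A continuous-time version of the principal–agent problem. *Rev. Econom. Stud.* 75:957–984, 2008.

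[21] H. M. Soner, N. Touzi and J. Zhang. Wellposedness of second order backward SDEs. *Probab. Theory Related Fields* 153:149–190, 2012.
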